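# The joint distributions of test statistics for pseudorandom generators: local limit theorems from stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary sequence in which any $w$ of the first $2n$ terms are independent with a prescribed distribution, up to a relative error $n^{-w}$. We prove that the counts of a fixed set of patterns in a fixed number of long blocks of the first $n$ terms have almost the same joint distribution as for independent terms. The total variation distance is $O(w^{-1/2}\log n\,\log^2w)$. The same bound holds for any fixed family of summing, long-block, short-block and quadratic statistics built from functions with finitely many values. Thus $w$ slightly larger than $\log^2n$ suffices, and we show that $w=c\log n/(\log\log n)^3$ does not. Without stationarity even $w=n-1$ does not suffice. For a uniform $k$-bit seed, a fixed output alphabet and $k\le n\le\exp(k^{1/3-\delta})$, the distance tends to zero for almost all shift register and prime-modulus linear congruential generators, and for all explicit inversive and Legendre generators. A pointwise local limit theorem is obtained for fair bits when $w\ge\log^{13}n$.

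**Keywords:** joint distribution of statistics, NIST STS, TestU01, pseudorandom generators, limited independence, total variation, local limit theorem

## 1. Introduction

Packages such as NIST STS [1] and TestU01 [2] test the hypothesis $H_0$ that $\varepsilon_1,\dots,\varepsilon_n$ are independent and have a given distribution. For a pseudorandom generator with a short seed, $H_0$ is false. What one needs to know is whether the statistics of the package nevertheless have almost the same joint distribution as under $H_0$.

Savelov [3, 4] introduced four types of statistics that cover many tests of these packages, and found their limit joint distribution under $H_0$. The theorem of [4] also covers alternatives, under the assumption that certain block sums converge in distribution. Its Berry–Esseen bound concerns $H_0$ only.

In this paper the alternative is the output of a generator, and distributions are compared in total variation. The conclusions therefore apply to every decision rule based on the statistics. We use two properties of a generator with a uniform seed: its output is stationary, and small sets of its terms are nearly independent. Theorem 1 shows that these properties determine the joint distribution of any fixed collection of pattern counts, once sets of slightly more than $\log^2n$ terms are independent. Theorem 2 is a pointwise version for the number of ones, under a stronger polylogarithmic assumption. Theorem 3 shows that independence of order almost $\log n$ is necessary. Corollaries 2 and 3 apply these results to classical generators.

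Limited independence is known to determine the distribution functions of linear and quadratic forms approximately [5, 6, 7]. It does not determine their local behaviour: a sum of $w$-wise independent bits can be confined to one residue class [8, 9]. For sums of bits, closeness in total variation has been proved after adding independent noise [10] or a typical fixed $n$-bit mask [11]. It also holds for the specially designed generators of [12], whose seeds are shorter than those required here. We leave the generator unchanged.

For Legendre symbols, Davenport and Erdős [13] proved the central limit theorem for sums of length $n=p^{o(1)}$; see [14] for later work. Local statements follow directly from Weil's bound when $n\le c\log p$, since the whole word is then nearly uniform. We know of no earlier local theorem in the range of Corollary 3.

The closest earlier argument is that of Lamzouri and Zaharescu [15]. They compared character sums with a random walk along a moving endpoint, and obtained equidistribution modulo $m=o((\log p)^{1/4})$. We make such a comparison on all scales and in any fixed dimension, and add up the errors by means of entropy. We also use Fourier mollification as in [7], Bernoulli parts [16], the exponential martingale of Donsker and Varadhan [17], and the principle that a few bits carry little information about a long random string (cf. [18]). Block constructions related to that of Theorem 3 appear in [8, 19].

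## 2. Basic Definitions

The letters $\varepsilon_1,\varepsilon_2,\dots$ take values in a Borel subset $\mathfrak X$ of a Euclidean space. Under $H_0$ they are independent with a fixed distribution. Probabilities and expectations under $H_0$ and under an alternative $H_1$ are denoted by $\mathbf P_0,\mathbf E_0$ and $\mathbf P_1,\mathbf E_1$. We write $d_{TV}$ for total variation distance, and $\operatorname{dist}(Z)$ for the distance $d_{TV}$ between the laws of $Z$ under $H_1$ and $H_0$.

**Definition 1.** Let $2\le w\le n$ be integers. We write $H_1\in\mathcal G(n,w)$ if the sequence is strictly stationary under $H_1$ and
$$|\mathbf P_1(A)-\mathbf P_0(A)|\le n^{-w}\,\mathbf P_0(A)\tag{1}$$
for every event $A$ determined by at most $w$ of the letters $\varepsilon_1,\dots,\varepsilon_{2n}$.

This class contains $H_0$, and every stationary $w$-wise independent sequence with the correct marginal distribution.

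Fix natural numbers $s,N,d$, a number $\gamma\in(0,1]$, and a bounded measurable function $F:\mathfrak X^{s+1}\to\mathbb Z^d$. Put
$$F_i=F(\varepsilon_i,\dots,\varepsilon_{i+s}),\qquad v_i=(\varepsilon_{i+1},\dots,\varepsilon_{i+s}).$$

**Definition 2.** Let $0=b_0<\dots<b_N\le n$ be integers with $b_j-b_{j-1}\ge\gamma n$. The **table** with parameters $s,N,d,\gamma,F$ is the pair $(S,V)$, where
$$S=\Big(\sum_{i=1}^{b_j}F_i\Big)_{1\le j\le N},\qquad V=(v_{b_j})_{0\le j\le N}.$$

We recall the four types of statistics from [4].

- A *summing* statistic is a centred and normalized sum of a function $f$ over all windows of a fixed length in $\varepsilon_1,\dots,\varepsilon_n$.
- A *long-block* statistic is a sum of squares of such sums, taken over $N_{lb}$ consecutive blocks of length $\lfloor n/N_{lb}\rfloor$.
- A *short-block* statistic is Pearson's statistic for a finite classification of consecutive disjoint blocks of length $L_{sb}$.
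- A *quadratic* statistic is a nonnegative quadratic form in summing statistics.

**Definition 3.** A statistic of one of these types is a **counting statistic** if the functions $f$ involved take finitely many values.

As in [4], the parameters of the statistics do not depend on $n$.

## 3. Examples of statistics and generators

By [4, Section 3], the counting statistics include those of the NIST monobit, block frequency, longest run, matrix rank, non-overlapping template and blockwise linear complexity tests. They also include those of the TestU01 weight distribution, matrix rank and permutation tests. The statistics of the runs, serial and approximate entropy tests are functions of a table.

In the following examples $R\ge2$ is fixed, $p$ is a prime, and $H_0$ prescribes the uniform distribution on the output alphabet. In Examples 2–4 we put $k=\log_2p$.

**Example 1 (linear feedback shift register).** The bits $\varepsilon_i$ satisfy a linear recurrence over $\mathbb F_2$ with a primitive characteristic polynomial of degree $k$. The initial state is uniform in $\mathbb F_2^k$. Excluding the zero state changes all probabilities by at most $2^{-k}$.

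**Example 2 (linear congruential generator).** Let $x_{i+1}=ax_i+b \bmod p$, where $a\ne0$ and $x_0$ is uniform. Put $\varepsilon_i=\lfloor Rx_i/p\rfloor$.

**Example 3 (explicit inversive generator).** Let $x_i=(a(x+i))^{-1}\bmod p$, where $a\neq0$, $0^{-1}=0$ and $x$ is uniform. Put $\varepsilon_i=\lfloor Rx_i/p\rfloor$.

**Example 4 (Legendre generator).** Let $x$ be uniform modulo $p$. Put $\varepsilon_i=1$ if $x+i$ is a quadratic non-residue, and $\varepsilon_i=0$ otherwise.

In each case one step permutes the states, so the output is stationary.

## 4. Main results

### 4.1. The joint distribution in total variation

**Theorem 1.** *If $H_1\in\mathcal G(n,w)$, then every table satisfies*
$$\operatorname{dist}(S,V)\le C\,\frac{\log n\,\log^2w}{\sqrt w}.\tag{2}$$
*The constant $C$ depends only on the parameters of the table and on the distribution prescribed by $H_0$.*

No nondegeneracy or aperiodicity of $F$ is assumed.

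**Corollary 1.** *Let $T_1,\dots,T_Q$ be counting statistics with fixed parameters, and let $H_1\in\mathcal G(n,w)$. Then $\operatorname{dist}(T_1,\dots,T_Q)$ satisfies the bound (2), with $C$ independent of $n$, $w$ and $H_1$.*

Thus the power of any test based on $T_1,\dots,T_Q$ differs from its size by at most the right-hand side of (2).

**Remark 1.** Stationarity cannot be omitted. Fair bits conditioned on $\varepsilon_1+\dots+\varepsilon_n$ being even are $(n-1)$-wise independent, and their sum is at distance $1/2$ from the binomial distribution.

### 4.2. A pointwise local limit theorem

**Theorem 2.** *Let $H_0$ prescribe fair bits, and let $H_1\in\mathcal G(n,w)$ with $w\ge\log^{13}n$. Then, with an absolute constant $C$,*
$$\max_{0\le z\le n}\Big|\mathbf P_1(\varepsilon_1+\dots+\varepsilon_n=z)-2^{-n}\binom nz\Big|\le\frac C{\sqrt n}\cdot\frac{\log^3n\,\sqrt{\log w}}{w^{1/4}}.$$

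### 4.3. The necessary order of independence

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $w\ge2$ and $\log n\ge Cw\log^3w$, then there is a strictly stationary sequence of fair bits, any $w$ of which are independent, such that*
$$\operatorname{dist}(\varepsilon_1+\dots+\varepsilon_n)\ge c.$$

Up to powers of $\log\log n$, the order of independence needed for convergence in total variation therefore lies between $\log n$ and $\log^2n$. We do not determine the exact exponent.

### 4.4. Classical generators

**Corollary 2.** *Let $k\ge k_0(R)$, $k\le n\le2^{k/40}$ and $w=\lfloor k/(20\log_2n)\rfloor$. The following generators belong to $\mathcal G(n,w)$:*

*a) that of Example 1, for all but a fraction $2^{-k/2}$ of the primitive polynomials;*

*b) that of Example 2, for all but a fraction $2^{-k/2}$ of the multipliers $a$, and every $b$;*

*c) all those of Examples 3 and 4.*

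*For these generators, every table and every fixed family of counting statistics satisfy*
$$\operatorname{dist}\le C\,\frac{(\log n)^{3/2}(\log k)^2}{\sqrt k}.$$

For any $\delta>0$, this bound tends to zero uniformly in $k\le n\le\exp(k^{1/3-\delta})$. Some restriction on the tests is unavoidable: the linear complexity of the whole sequence detects Example 1 already at $n=3k$.

**Corollary 3.** *Let $p\to\infty$ and $\log_2p\le n\le\exp((\log p)^{1/15})$. Uniformly in $z$, the proportion of $x \bmod p$ for which $x+1,\dots,x+n$ contain exactly $z$ non-residues is*
$$2^{-n}\binom nz+o(n^{-1/2}).$$
*In particular, for even $n$ the sum $\sum_{i=1}^n\big(\frac{x+i}p\big)$ vanishes for $(1+o(1))\,p\sqrt{2/(\pi n)}$ values of $x$.*

## 5. Proofs

The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. $\mathrm{Bin}(t)$ is the binomial distribution with parameters $t$ and $1/2$. Auxiliary random variables called *noise* are independent of the tested sequence.

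### 5.1. Auxiliary results

**Lemma 1.** *Fix $s\ge0$. There is $c_1>0$ with the following property. Assume (1); stationarity is not needed. Let $U=\sum_{i=1}^{2n-s}u_i(\varepsilon_i,\dots,\varepsilon_{i+s})$, where the $u_i$ are real and*
$$\sigma^2(U):=\sum_i\|u_i\|_\infty^2\le c_1w.$$
*Let $g$ be a function of at most $w/2$ of the first $2n$ letters, with $|g|\le1$. Then*
$$|\mathbf E_1ge^{\mathrm iU}-\mathbf E_0ge^{\mathrm iU}|\le Ce^{-cw}.$$

*Proof.* We may assume that $w$ is large. Centre the $u_i$ under $\mathbf P_0$, which at most doubles their norms. For small $c_1$ we then have $\sum\|u_i\|_\infty\le n$.

Let $q$ be the largest even integer with $q(s+1)\le w/2$. Under $\mathbf P_0$, the variable $U$ splits into $s+1$ sums of independent terms. Hoeffding's inequality gives $\mathbf E_0U^q\le(Cqc_1w)^{q/2}$. Hence $\mathbf E_0U^q/q!\le e^{-q}$ if $c_1$ is small.

Each of $U^q$ and $gU^r$, $r<q$, is a sum of functions of at most $w$ letters, and the norms of these functions add up to at most $n^q$. By (1), its two expectations differ by at most $n^{q-w}$. It remains to use
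$$\Big|e^{\mathrm iU}-\sum_{r<q}\frac{(\mathrm iU)^r}{r!}\Big|\le \frac{U^q}{q!}.\qquad\square$$

**Lemma 2.** *It suffices to prove Theorem 1 for functions $F$ with the following property. For every $t\ge s$, the $\mathbf P_0$-conditional law of $F_1+\dots+F_t$, given any values of $v_0$ and $v_t$, is within $Ce^{-ct}$ in total variation of a law having $\mathrm{Bin}(\lfloor ct\rfloor)^{\otimes d}$ as a convolution factor.*

*Proof.* Theorem 1 is trivial for bounded $w$, so let $w$ be large. For a word $x$, let $\Sigma(x)$ be the sum of $F$ over its windows of length $s+1$. Take a $\mathbf P_0$-random word of length $2s+1$ and resample its middle letter. Let $\Lambda\subset\mathbb Z^d$ be the group generated by the changes of $\Sigma$ that have positive probability. The set of these changes is symmetric.

We first reduce to the case $\Lambda=\mathbb Z^d$. Let $v,y,y',v'$ be independent random words of length $s$. Resampling one letter at a time shows that $\Sigma(vy'v')\equiv\Sigma(vyv')\pmod\Lambda$ almost surely. By Fubini's theorem we may fix $y$. With $\alpha(v)=\Sigma(vy)$ and $\alpha'(v')=\Sigma(yv')$ we obtain
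$$\Sigma(vy'v')\equiv\alpha(v)+\alpha'(v')\pmod \Lambda\quad\text{a.s.}$$
Apply this to the first $3s$ and to the last $3s$ letters of $\varepsilon_1,\dots,\varepsilon_{3s+1}$. This gives
$$F_1+\alpha(v_1)-\alpha(v_0)\equiv F_{2s+1}+\alpha'(v_{2s})-\alpha'(v_{2s+1})\pmod\Lambda .$$
The two sides are independent, so both are almost surely congruent to a constant $a$.

Thus the bounded function $F_1'=F_1+\alpha(v_1)-\alpha(v_0)-a$ lies in $\Lambda$ almost surely. By (1), this also holds under $\mathbf P_1$. Redefine it as zero on the exceptional set. The $\alpha$-terms telescope, so the tables of $F$ and $F'$ determine each other almost surely, and resampling produces the same changes for both functions.

If $\Lambda=\{0\}$, the table is a function of $V$, and (2) follows from (1). Otherwise replace $F$ by $F'$, and identify $\Lambda$ with $\mathbb Z^d$ for a new value of $d$.

Now choose at least $ct$ disjoint segments of length $2s+1$ among the positions $s+1,\dots,t$; bounded $t$ may be ignored. Condition on all letters except the centres of these segments. Then $F_1+\dots+F_t$ is a constant plus independent contributions of the segments. The conditional laws of the contributions are independent and identically distributed, and do not involve $v_0$ or $v_t$.

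Each unit vector $\mathbf e$ is a finite sum of changes of positive probability. Hence, for a suitable fixed number of segments, the following holds with probability at least $c$: the conditional law of their total contribution gives mass at least $c$ to each of two points $z$ and $z+\mathbf e$. Such a law is a mixture in which $z+\mathrm{Bin}(1)\mathbf e$ has weight at least $2c$.

Divide the segments into such groups, using a positive proportion of them for each $\mathbf e$. Outside an event of probability $Ce^{-ct}$, this Bernoulli component is selected in at least $ct$ groups for every $\mathbf e$. These groups supply the required factor. $\square$

For laws $\nu,\nu'$ with densities $p,p'$ put
$$h^2(\nu,\nu')=\int(\sqrt p-\sqrt{p'})^2,\qquad\Delta(\nu,\nu')=\int\frac{(p-p')^2}{p+p'}.$$
The Hellinger distance $h$ is a metric and does not increase under Markov kernels. Also $h^2\le\Delta\le2h^2$ and $h^2\le2d_{TV}$. For a law $\nu$ on a product $\mathbb Z^D\times\mathcal V$, we write $\nu+x$ for its translate in the first component.

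**Lemma 3.** *Let $\mathbf e$ be a coordinate unit vector, and let $\nu'$ be obtained from $\nu$ by adding an independent $\mathrm{Bin}(t)\mathbf e$. If $h^2(\nu,\nu+a\mathbf e)\le A+Ba^2$ for all $a\in\mathbb Z$, where $A,B\ge0$, then*
$$h^2(\nu',\nu'+\mathbf e)\le\frac{4A}{t+1}+6B.$$
*In particular, this quantity is always at most $8/(t+1)$.*

*Proof.* Take densities with respect to the product of counting measure and the second marginal of $\nu$, and suppress the second argument. Let $p$ and $f$ be the densities of $\nu$ and $\nu'$. Let $X,X'$ be independent $\mathrm{Bin}(t+1)$ variables. Put $\xi=X-X'$, $g=p(x-X\mathbf e)$ and $g'=p(x-X'\mathbf e)$. The identities for neighbouring binomial coefficients give
$$f(x)+f(x-\mathbf e)=2\,\mathbf Eg,$$
$$f(x)-f(x-\mathbf e)=\frac{2\,\mathbf E(t+1-2X)g}{t+1}=-\frac{2\,\mathbf E\,\xi(g-g')}{t+1}.$$
By the Cauchy–Schwarz inequality,
$$\big(\mathbf E\,\xi(g-g')\big)^2\le4\,\mathbf Eg\cdot\mathbf E\,\xi^2(\sqrt g-\sqrt{g'})^2.$$
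Therefore
$$\Delta(\nu',\nu'+\mathbf e)\le8(t+1)^{-2}\,\mathbf E\,\xi^2h^2(\nu,\nu+\xi\mathbf e).$$
Now use $\mathbf E\xi^2=(t+1)/2$ and $\mathbf E\xi^4\le3(t+1)^2/4$. The last assertion is the case $A=2$, $B=0$. $\square$

### 5.2. Proof of Theorem 1

We assume that $w$ is large and that $F$ is as in Lemma 2. Put $D=Nd$ and $\beta_t=\mathrm{Bin}(t)^{\otimes D}$. For noise $G\sim\beta_t$, let $\nu_t$ and $\nu_t^0$ be the laws of $(S+G,V)$ under $\mathbf P_1$ and $\mathbf P_0$. We must bound $d_{TV}(\nu_0,\nu_0^0)$.

Let $(S_t,V_t)$ be the table of the shifted sequence $(\varepsilon_{t+i})_{i\ge1}$. By stationarity its law does not depend on $t$. Put
$$W_t=S_t-S_0=\Big(\sum_{i=1}^t(F_{b_j+i}-F_i)\Big)_{1\le j\le N}.$$
For $t+s\le\gamma n$, the $N+1$ sums $\sum_{i\le t}F_{b_j+i}$, $0\le j\le N$, involve disjoint sets of letters among the first $2n$.

We use the following parameters.

- $K=48$.
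- $\tau(t)=\lceil C_0(t+\log w)\rceil$. Here $C_0$ is so large that Lemma 2, applied at length $\tau(t)$, gives a binomial factor of order $K(t+1)$ with error at most $w^{-2}$.
- $m=2^\ell$ is the largest power of two not exceeding $c_2w/\log^4w$. The small constant $c_2$ is chosen below.
- $T=\lfloor c_3n/m\rfloor$, where $c_3=\gamma/(2C_0)$. For large $w$ we have $T\ge1$ and $m\tau(T)+s\le\gamma n$.
- $\eta=(\log n)/m$.

Fix $0\le t\le T$. Write $\tau=\tau(t)$ and $t'=\lfloor t/(\ell+2)\rfloor$. Attach an independent $\beta_{t'}$-distributed noise vector to each dyadic subinterval of $\{1,\dots,m\}$. Let $G_l$ be the sum of the $\ell+1$ vectors attached to intervals containing $l$. Let $G'_1,\dots,G'_m$ be further independent noise vectors with law $\beta_{t-(\ell+1)t'}$. Then $G_l+G_l'\sim\beta_t$. Put
$$A_l=W_{(l-1)\tau}+G_l,\qquad B_l=W_{l\tau}-W_{(l-1)\tau}+G'_l.$$
The dyadic structure of the noise allows us to compare this whole path under the two hypotheses.

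**Lemma 4.** *For $0\le t\le T$,*
$$\operatorname{dist}\big((A_l,B_l,V_{(l-1)\tau},V_{l\tau})_{1\le l\le m}\big)\le Cw^{-2}.$$
*Moreover, $d_{TV}(\nu_T,\nu_T^0)\le Cw^{-2}$.*

*Proof.* We first approximate $\mathrm{Bin}(r)$, within $Cw^{-3}$ in $\ell^1$, by a signed measure whose Fourier transform is bounded by $1$ and vanishes for $2a<|\theta|\le\pi$. Here $a=10\sqrt{\log w/(r+1)}$.

If $2a\ge\pi$, no change is needed. Otherwise, multiply the transform by the trapezoidal function equal to $1$ on $[-a,a]$ and to $0$ outside $[-2a,2a]$. The corresponding de la Vallée Poussin kernel has $\ell^1$-norm at most $3$ and is bounded by $C/(ax^2)$. Since $|\cos(\theta/2)|^r\le e^{-r\theta^2/8}$, each mass changes by at most $Cw^{-6}r^{-1/2}$. Outside the interval $|x-r/2|\le w^3\sqrt r$, both measures have absolute mass $O(w^{-3})$. This proves the approximation.

Under either hypothesis, each coordinate of $A_l$ and $B_l$ has second moment at most $Cm\tau$ about its $\mathbf P_0$-mean. For $\mathbf P_1$ this follows by expanding the square and using (1). Thus, at a cost of $Cw^{-2}$, it suffices to compare expectations of functions $\varphi$ with $|\varphi|\le1$ that vanish outside a box of side $2w^2\sqrt\tau$ in these $2mD$ coordinates.

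Replace each of the at most $3mD$ scalar noise laws by its signed approximation. This costs a further $Cw^{-2}$. Apply Fourier inversion in the lattice coordinates, with $\theta_l$ dual to $A_l$ and $\theta_l'$ dual to $B_l$. The transform of $\varphi$ is bounded by $(3w^2\sqrt\tau)^{2mD}$. It depends on the sequence only through $V_0,V_\tau,\dots,V_{m\tau}$, that is, through at most $w/2$ letters.

The transform of the noise vanishes unless each $\theta'_l$, and each sum of the $\theta_l$ over a dyadic interval, lies coordinatewise within $\rho$ of $2\pi\mathbb Z^D$, where
$$\rho=\min\Big(\pi,\ 20\sqrt{\log w/(t'+1)}\Big).$$
Since $t'+1\ge(t+1)/(\ell+2)$, we have $\rho^2\tau\le C\log^2w$.

The remaining random factor is $e^{\mathrm iU}$, where
$$U=\sum_{l=1}^m\Theta_l\cdot(W_{l\tau}-W_{(l-1)\tau}),\qquad\Theta_l=\theta_l'+\theta_{l+1}+\dots+\theta_m.$$
The set $\{l+1,\dots,m\}$ is a disjoint union of at most $\ell+1$ dyadic intervals, and $W$ is integer-valued. We may therefore reduce $\Theta_l$ modulo $2\pi$ so that its coordinates are at most $(\ell+2)\rho$ in absolute value. For small $c_2$ this gives
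$$\sigma^2(U)\le Cm\tau(\ell+2)^2\rho^2\le Cm\log^4w\le c_1w.$$
The region of integration has volume at most $(2\rho)^{2mD}$. By Lemma 1, the two expectations differ by at most
$$C(6w^2\rho\sqrt\tau)^{2mD}e^{-cw}\le Ce^{Cm\log w-cw}\le Cw^{-2}.$$

For the second assertion, apply the same argument to $S+G$ with $G\sim\beta_T$, using a box of side $2w\sqrt n$. Now $\rho^2\le C(\log w)/T$ and $U=\theta\cdot S$. Hence $\sigma^2(U)\le Cn\rho^2\le Cm\log w\le c_1w$. The Fourier error is at most $C(6w\rho\sqrt n)^De^{-cw}\le Cw^{-2}$. $\square$

Next we show that $\nu_t$ is almost unchanged when the window is moved with fresh random letters. Draw $(S,V)$ under $\mathbf P_1$ and take noise $G\sim\beta_t$. Given these, draw $(W^*,V^*)$ from the $\mathbf P_0$-conditional law of $(W_\tau,V_\tau)$ given $V_0=V$. Let $\nu^*_t$ be the law of $(S+G+W^*,V^*)$.

**Lemma 5.** *For $0\le t\le T$ we have $h^2(\nu_t,\nu_t^*)\le C\eta$.*

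*Proof.* Let $\psi$ be measurable with $|\psi|\le1$. Put
$$\Psi(x,v)=\mathbf E_0\big(e^{\psi(x+B_1,V_\tau)}\mid V_0=v\big),$$
$$\Xi(x)=\sum_{l=1}^m\Big[\psi(x+A_l+B_l,V_{l\tau})-\log\Psi(x+A_l,V_{(l-1)\tau})\Big].$$
Under $\mathbf P_0$, condition on all the $G_l$ and reveal the $m$ steps in order. The pair $(A_l,V_{(l-1)\tau})$ is known before step $l$. That step uses only $V_{(l-1)\tau}$, fresh letters and $G'_l$. Hence $\mathbf E_0e^{\Xi(x)}=1$ for every fixed $x$.

The vector $S$ takes values in a fixed set of at most $(Cn)^D$ points. By Jensen's inequality, the maximum of $\Xi$ over this set has $\mathbf P_0$-expectation at most $D\log(Cn)$. This maximum is a function of the path in Lemma 4, and its absolute value is at most $2m$. Therefore
$$\mathbf E_1\Xi(S)\le\mathbf E_1\max_x\Xi(x)\le C\log n.$$

On the other hand,
$$S+A_l=S_{(l-1)\tau}+G_l,\qquad S+A_l+B_l=S_{l\tau}+G_l+G_l'.$$
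By stationarity, all $m$ terms of $\Xi(S)$ have the same expectation. Using $\log y\le y-1$ and $e^\psi\le1+\psi+\psi^2$, we obtain
$$C\eta\ge\int\psi\,d\nu_t-\mathbf E_1\log\Psi(S+G_1,V)\ge\int\psi\,d(\nu_t-\nu_t^*)-\int\psi^2d\nu_t^*.$$
Let $p,p^*$ be densities of $\nu_t,\nu_t^*$, and take $\psi=(p-p^*)/(2(p+p^*))$. The right-hand side is then at least $\Delta(\nu_t,\nu^*_t)/4$. $\square$

Put $I(t)=\max_{\mathbf e}h^2(\nu_t,\nu_t+\mathbf e)$, where $\mathbf e$ runs over the $D$ coordinate unit vectors. The function $I$ is nonincreasing.

**Lemma 6.** *For $0\le t\le T$ we have $I(t)\le C\eta/(t+1)$.*

*Proof.* Apply Lemma 2 to the sums starting at $b_1,\dots,b_N$ that enter $W^*$. It shows that $\nu_t^*$ is within $Cw^{-2}$ in total variation of the image of $\nu_{K(t+1)}$ under a Markov kernel that commutes with translations. By Lemma 5 and the triangle inequality,
$$h(\nu_t,\nu_t+a\mathbf e)\le C\sqrt\eta+|a|\sqrt{I(K(t+1))}.$$
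Lemma 3 now gives
$$I(2t)\le\frac{C\eta}{t+1}+12\,I(K(t+1)),\qquad0\le t\le T.\tag{3}$$

We also need a bound at the largest scale. Under $\mathbf P_0$ and given $V$, the sums of $F_i$ over the $N$ blocks are independent. By Lemma 2, each has a binomial factor of order $cn$, up to an exponentially small error. Translating $S$ by $\mathbf e$ translates at most two block sums, each by a unit vector or its negative. The last assertion of Lemma 3 therefore gives $h(\nu_T^0,\nu_T^0+\mathbf e)\le Cn^{-1/2}$. By Lemma 4,
$$h(\nu_T,\nu_T+a\mathbf e)\le C/w+C|a|n^{-1/2}.$$
Since $(T+1)/n\le C\eta$, Lemma 3 yields
$$I(2T)\le C\eta/(T+1).\tag{4}$$

Let $\iota$ be the maximum of $(u+1)I(u)$ over $0\le u\le K(T+1)$. The terms with $u\ge2T$ are at most $C\eta$, by (4). For $u<2T$, apply (3) with $t=\lfloor u/2\rfloor$. This gives
$$(u+1)I(u)\le C\eta+24\iota/K=C\eta+\iota/2.$$
Hence $\iota\le C\eta$. $\square$

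It remains to add up the scales. Let $\mathsf H(\nu)$ be the conditional Shannon entropy of the first component given the second, and let $\mathrm{KL}$ denote relative entropy. Let $\bar\nu$ be the average of $\nu$ and $\nu+\mathbf e$. Bounding relative entropy by the $\chi^2$-divergence, we get
$$\mathsf H(\bar\nu)-\mathsf H(\nu)=\tfrac12\mathrm{KL}(\nu\,\|\,\bar\nu)+\tfrac12\mathrm{KL}(\nu+\mathbf e\,\|\,\bar\nu)\le\tfrac12\Delta(\nu,\nu+\mathbf e)\le h^2(\nu,\nu+\mathbf e).$$
The law $\nu_{t+1}$ is obtained from $\nu_t$ by $D$ such averagings. Each adds at most $I(t)$ to the entropy. By Lemma 6, for $G\sim\beta_T$,
$$\mathbf E\,\mathrm{KL}(\nu_0+G\,\|\,\nu_T)=\mathsf H(\nu_T)-\mathsf H(\nu_0)\le D\sum_{t<T}I(t)\le C\eta\log n.$$
Here $\nu_0+G$ is a random translate, and the expectation is over $G$. Pinsker's inequality gives
$$\mathbf E\,d_{TV}(\nu_0+G,\nu_T)\le Cm^{-1/2}\log n.$$
The same bound holds for $\nu_0^0$ and $\nu_T^0$, because $H_0\in\mathcal G(n,w)$. Total variation is invariant under translations, so
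$$d_{TV}(\nu_0,\nu_0^0)=\mathbf E\,d_{TV}(\nu_0+G,\nu_0^0+G)\le Cm^{-1/2}\log n+d_{TV}(\nu_T,\nu_T^0).$$
Lemma 4 and the inequality $m\ge cw/\log^4w$ give (2). Theorem 1 is proved.

### 5.3. Proof of Corollary 1

Let $N$ be a common multiple of the numbers $N_{lb}$, and let $L$ be a common multiple of the numbers $L_{sb}$. Group the sequence into consecutive words of length $L$, and regard these words as new letters. We may assume $w\ge2L$. The new sequence then belongs to $\mathcal G(\lfloor n/L\rfloor,\lfloor w/L\rfloor)$.

Each statistic is a function of counts of windows on which a given function takes a given value. The starting positions of the windows run through an interval, possibly within a residue class modulo a divisor of $L$. Each endpoint of the interval is either $1$ or $jn/N+O(1)$ with $1\le j\le N$.

Let $F$ list the indicators of all these events, for each of the $L$ starting positions within a new letter. Take $b_j=\lfloor jn/(NL)\rfloor-r$ for $j\ge1$, and $s=3r$, where $r$ is a large constant. Every count is a linear function of $S$ plus boundary terms determined by $V$. Thus $(T_1,\dots,T_Q)$ is a function of the table, and Theorem 1 applies.

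### 5.4. Proof of Theorem 2

We may assume that $n$ is large. In this subsection
$$S=\sum_{i\le n}\varepsilon_i,\qquad W_t=\sum_{i\le t}(\varepsilon_{n+i}-\varepsilon_i).$$
By stationarity, $S+W_t$ has the same law as $S$. Let $p_1,p_0$ be the probability mass functions of $S$ under the two hypotheses. Put $A=\max p_1\ge1/(n+1)$.

Choose an even $q\in[5\log n,6\log n]$, and put $m=\lfloor c_1w/(2\pi^2q^2)\rfloor$. Let $J\ge1$ be the largest integer with $m4^J\le n$. Let $K_0$ be the unit mass at zero. For $j\ge1$, let $K_j$ be the Fejér kernel on $\mathbb Z$ with Fourier transform $(1-2^j|\theta|)_+$.

Fix $0\le j<J$. Put $\tau=4^j$ and $\psi=2^j(K_j-K_{j+1})$. The function $\psi$ is even, its transform is supported in $|\theta|\le\pi2^{-j}$, and
$$|\hat\psi(\theta)|\le C4^j|\theta|,\qquad\|\psi\|_1\le2^{j+1},\qquad|\psi(x)|\le C\min(1,4^j/x^2).$$
We have $\mathbf E_0e^{\mathrm i\theta W_t}=\cos^{2t}(\theta/2)\le e^{-t\theta^2/4}$. Hence, for all $y$ and $1\le l\le m$,
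$$|\mathbf E_0\psi(y+W_{l\tau})|\le C/l,\qquad\mathbf E_0|\psi(y+W_{l\tau})|\le C/\sqrt l.$$

Put $Y(y)=\sum_{l=1}^m\psi(y+W_{l\tau})$. By these bounds and the Markov property, every partial sum of $Y(y)$ has $\mathbf P_0$-second moment at most $\sigma^2:=C\sqrt m\log m$, uniformly in $y$. We may assume $\|\psi\|_\infty\le\sigma$.

Stop when a partial sum first exceeds $6\sigma$ in absolute value. The remaining sum is at most $2\sigma$ in absolute value with conditional probability at least $3/4$. So the stopping occurs with probability at most $\frac43\mathbf P_0(|Y(y)|>4\sigma)\le1/12$. Iterating, we get $\mathbf P_0(|Y(y)|>7\sigma r)\le12^{-r}$ for integers $r\ge1$. Thus $\mathbf E_0Y(y)^q\le(Cq\sigma)^q$.

By Fourier inversion, $Y(y)^q$ is an integral of exponentials $e^{\mathrm iU}$ against a complex measure of total mass at most $(Cm)^q$. Each $U$ satisfies
$$\sigma^2(U)\le2m\tau(q\pi2^{-j})^2\le c_1w.$$
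Since $w\ge\log^{13}n$, Lemma 1 gives $\mathbf E_1Y(y)^q\le(Cq\sigma)^q$. Expanding the power and using (1), we also get $\mathbf E_1W_{l\tau}^q\le(Cqm\tau)^{q/2}$.

By Markov's inequality, outside an event of $\mathbf P_1$-probability $Cn^{-4}$,
$$\max_{|y|\le n}|Y(y)|\le Cq\sigma,\qquad\max_{l\le m}|W_{l\tau}|\le\rho:=C2^j\sqrt{qm}.$$
On the same event, $|Y(y)|\le Cm4^j/y^2$ for $|y|>2\rho$. Each value of $S$ has probability at most $A$. Therefore, for $0\le z\le n$, stationarity gives
$$m\,|\mathbf E_1\psi(S-z)|=|\mathbf E_1Y(S-z)|\le CA\big(\rho q\sigma+m4^j/\rho\big)+Cmn^{-4}.$$
It follows that
$$|(K_j-K_{j+1})*p_1(z)|\le CAq^{3/2}m^{-1/4}\sqrt{\log m}.$$
Summing over $j<J$, we obtain
$$|p_1(z)-K_J*p_1(z)|\le\delta A,\qquad\delta=Cw^{-1/4}\log^3n\,\sqrt{\log w}.$$

The same argument applies to $p_0$, with $A$ replaced by $\max p_0\le n^{-1/2}$. Since $n4^{-J}<4m$, Lemma 1 also gives
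$$\|K_J*(p_1-p_0)\|_\infty\le C2^{-J}e^{-cw}\le\delta n^{-1/2}.$$
Hence $\|p_1-p_0\|_\infty\le\delta(A+2n^{-1/2})$. For large $n$ we have $\delta\le1/2$. This first yields $A\le4n^{-1/2}$, and then the required bound. Theorem 2 is proved.

### 5.5. Proof of Theorem 3

It suffices to treat large $w$. All constants in this subsection are absolute. Let $\rho$ be the least multiple of $6$ such that $M:=\rho^2>6w$. Put $B_0=\lceil20M\log M\rceil$, $B_j=B_0M^j$ and $\mathrm e(u)=e^{2\pi\mathrm iu}$. We shall create a small bias modulo each power of $\rho$ and then add up these biases.

**A correction that restores exact independence.** Suppose that a random object with law $\lambda$ has a label $U\in\mathbb Z/r\mathbb Z$, with
$$\mathbf P(U=u)=(1+g(u))/r,\qquad|g|\le M^{-9}.$$
Let $\lambda^\circ$ have density $1/(1+g(U))$ with respect to $\lambda$. Under $\lambda^\circ$ the label is uniform and $g(U)$ has mean zero.

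Let $\mathbf Q$ be a law of $M$ objects, any $2w$ of which are independent with law $\lambda^\circ$. Its *correction* is the measure with density
$$\sum_{A\subset\{1,\dots,M\},\ |A|\le w}\ \prod_{i\in A}g(U_i)=\prod_{i=1}^M(1+g(U_i))+O(M^{-16})=1+O(M^{-8})\tag{5}$$
with respect to $\mathbf Q$.

The correction is a probability measure under which any $w$ objects are independent with law $\lambda$. Indeed, integrate a function of the objects in a set $I$ with $|I|\le w$. For each $A$, the objects in $A\cup I$ are independent under $\mathbf Q$. The terms with $A\not\subset I$ therefore vanish, and the others add up to $\prod_{i\in I}(1+g(U_i))$.

**The words of level $j$.** For a word of pairs of bits $(x_i,y_i)$, put $W_t=\sum_{i\le t}(y_i-x_i)$. We construct laws $\lambda_j$ on words of $B_j$ pairs with three properties:

1. Any $w$ pairs are independent and uniform.
2. The number $Y=W_{B_j}/\rho^j$ is an integer.
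3. The function $\phi_j(\theta)=\mathbf E\,\mathrm e(\theta Y)$ satisfies $|\phi_j(\theta)|\le M^{-10}$ for $1/(2\rho)\le|\theta|\le1/2$.

Independent uniform pairs have these properties for $j=0$. Suppose that $\lambda_j$ has them. Since $B_j\rho^{-2j-2}=O(\log w)$, property 1 and Lemma 1 give
$$\mathbf E\,\mathrm e\big(\theta(W_{t'}-W_t)/\rho^{j+1}\big)=\cos^{2(t'-t)}(\pi\theta/\rho^{j+1})+O(e^{-cw})\tag{6}$$
for $|\theta|\le1$ and $0\le t\le t'\le B_j$.

Use the label $U=Y\bmod\rho$. By property 3, $|g|\le M^{-9}$. Let $\mathbf Q^\circ$ be the law of $M$ independent $\lambda_j^\circ$-words, with walks $W^{(i)}$ and labels $U_i$. Put
$$P_i=U_1+\dots+U_{i-1},\qquad z_i=\frac1{B_j}\sum_{0\le t<B_j}\mathrm e\big(W_t^{(i)}/\rho^{j+1}\big),$$
$$\xi_i=\operatorname{Re}\big(\mathrm e(P_i/\rho)z_i\big),\qquad\zeta=\sum_{M/3<i\le2M/3}\xi_i.$$
Let $\mathbf Q$ have density
$$\rho\,\mathbf 1\{P_{M+1}=0\}\,(1+\operatorname{sgn}\zeta)\tag{7}$$
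with respect to $\mathbf Q^\circ$.

Any $2w$ of the words omit a word in the first third and a word in the last third. Integrating out the latter removes the factor $\rho\,\mathbf 1\{P_{M+1}=0\}$. Integrating out the former removes $\operatorname{sgn}\zeta$, because adding $\rho/2$ to its label changes the sign of $\zeta$. So the correction applies. Let $\lambda_{j+1}$ be the law of the concatenated word under the correction of $\mathbf Q$. It has properties 1 and 2.

To check property 3, use (5) to pass to the density (7) with respect to $\lambda_j^{\otimes M}$. Expand the indicator in characters and integrate out the last third of the words. This gives
$$|\phi_{j+1}(\theta)|\le2\sum_{a\bmod\rho}\big|\phi_j\big((\theta+a)/\rho\big)\big|^{M/3}+O(M^{-16}).$$
Let $1/(2\rho)\le|\theta|\le1/2$. The terms with $a\ne0$ are at most $M^{-10M/3}$. By (6), the term with $a=0$ is at most $2\exp(-\pi^2B_0/(12M))=O(M^{-16})$. Property 3 follows.

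**The bias at one level.** The time average of $\cos(2\pi W_t/\rho^{j+1})$ over the concatenated word is $a_{j+1}=M^{-1}\sum_i\xi_i$. We show that, for some $\kappa_{j+1}\ge c/(\sqrt M\log M)$,
$$\mathbf Ea_{j+1}\ge c\kappa_{j+1},\qquad\mathbf Ea_{j+1}^2\le C\kappa_{j+1}^2.\tag{8}$$

First work under $\mathbf Q^\circ$. By (6), both $\mathbf Ez_1$ and $\mathbf E\,\bar z_1\mathrm e(U_1/\rho)$ are within $O(M^{-9})$ of real numbers that are at least $c/\log M$. In particular, $v:=(\mathbf E|z_1|^2)^{1/2}\ge c/\log M$.

The labels are independent and uniform. Hence $\xi_2,\dots,\xi_M$ are centred and $1$-dependent, with
$$\mathbf E\xi_i^2=v^2/2,\qquad\mathbf E\xi_i\xi_{i+1}=\tfrac12\operatorname{Re}\big(\mathbf E[\bar z_1\mathrm e(U_1/\rho)]\,\mathbf Ez_1\big)>0.$$
Thus $\mathbf E\zeta^2\ge Mv^2/6$ and $\mathbf E\zeta^4\le C(Mv^2+M^2v^4)\le CM^2v^4$. Hölder's inequality gives $\mathbf E|\zeta|\ge cv\sqrt M$.

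Under $\mathbf Q$, the first $M-1$ words have density $1+\operatorname{sgn}\zeta\le2$ with respect to $\mathbf Q^\circ$. So the $\mathbf Q$-mean of $\zeta$ equals the $\mathbf Q^\circ$-mean of $|\zeta|$. The terms $\xi_i$ outside the middle third still have mean zero, except possibly for $i\in\{1,M/3,2M/3+1,M\}$.

Consequently, under $\mathbf Q$ the sum $\sum_i\xi_i$ has mean at least $cv\sqrt M-4$ and second moment at most $CMv^2$. In view of (5), this proves (8) with $\kappa_{j+1}=v/\sqrt M$.

**Adding the levels.** Let $J$ be the largest integer with $B_{J+1}\le n/2$, and put
$$f(x)=\sum_{j=1}^J\cos(2\pi x/\rho^j).$$
Take a word of level $J$ and an independent uniform $t\in\{0,\dots,B_J-1\}$. Let $a_j$ now denote the time average for the subword of level $j$ that contains $t$. This subword has law $\lambda_j$, and $W$ is divisible by $\rho^j$ at its start. By (8) and the Minkowski and Paley–Zygmund inequalities,
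$$\mathbf P\Big(\sum_ja_j\ge2y\sqrt J\Big)\ge c_4,\qquad y=\frac{c\sqrt J}{\sqrt M\log M},$$
with an absolute constant $c_4>0$.

Put $d_j=\cos(2\pi W_t/\rho^j)-a_j$, and let $i<j$. On each subword of level $i$, the function $d_i$ has time average zero and $a_j$ is constant. There, by pairwise independence, $\cos(2\pi W_t/\rho^j)$ differs from its initial value by at most $C\sqrt{B_i}/\rho^j$ in mean. Therefore
$$|\mathbf Ed_id_j|\le C\min(1,\rho^{2+i-j}),\qquad\mathbf E\Big(\sum_jd_j\Big)^2\le CJ.$$
It follows that
$$\mathbf P\big(f(W_t)\ge y\sqrt J\big)\ge c_4-Cy^{-2}.\tag{9}$$

**The stationary sequence.** Choose a multiple $n'$ of $B_J$ in $[n/4,n/2]$. We first define a word of $2n$ bits. Fill the pairs of positions $(i,n+i)$, $i\le n'$, with independent words of level $J$. Reserve $M$ groups of $B_J$ positions in $(n',n]$. Fill all other positions with independent fair bits.

Label a group by its sum modulo $\rho^J$. For a group of independent fair bits,
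$$|g|\le2\sum_{a\ge1}e^{-\pi^2a^2B_0/2}\le M^{-9}.$$
Given all other bits, take $M$ independent $\lambda^\circ$-groups, conditioned so that the sum of the first $n$ bits is divisible by $\rho^J$. Any $M-1$ of these groups are independent, so we may apply the correction. Then any $w$ of the $2n$ bits are independent and fair.

Concatenate independent copies of this word, and shift by an independent uniform element of $\{0,\dots,2n-1\}$. The resulting sequence is stationary and $w$-wise independent. With probability at least $1/8$ the shift is less than $n'$. Given this event, $\varepsilon_1+\dots+\varepsilon_n$ has the same law modulo $\rho^J$ as $W_t$ in (9).

Under $H_0$, the sum modulo $\rho^J$ has density at most $2$ with respect to the uniform law. By orthogonality, $\mathbf E_0f(\varepsilon_1+\dots+\varepsilon_n)^2\le J$. Hence
$$\operatorname{dist}(\varepsilon_1+\dots+\varepsilon_n)\ge(c_4-Cy^{-2})/8-y^{-2}.$$
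Finally, $J\ge\log n/\log M-5$. If the constant in the condition $\log n\ge Cw\log^3w$ is large enough, then $y$ is so large that this bound exceeds $c_4/16$. Theorem 3 is proved.

### 5.6. Proofs of Corollaries 2 and 3

Under the conditions of Corollary 2 we have $2\le w\le k\le n$ and $n^{20w}\le2^k$. It suffices to check (1) for events that prescribe the letters at positions $i_1<\dots<i_r\le2n$, where $r\le w$.

In Example 1 the bits are linear forms in the initial state. They are independent and fair unless the characteristic polynomial divides a nonzero polynomial of degree less than $2n$ with at most $w$ terms. There are at most $n^{2w}$ such polynomials. Each has at most $2n/k$ irreducible factors of degree $k$. The number of primitive polynomials is $\varphi(2^k-1)/k\ge2^k/k^2$ for large $k$, where $\varphi$ is Euler's function. The exceptional fraction is therefore at most $n^{4w}2^{-k}\le2^{-k/2}$.

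In Examples 2 and 3, expand the indicator of each output cell in additive characters modulo $p$. The constant coefficient is $R^{-1}(1+O(R/p))$, and the absolute values of all coefficients add up to at most $C\log p$. Thus the relative error in (1) is at most $O(wR/p)$ plus a weighted sum of the quantities
$$\Big|\mathbf E_1\,\mathrm e\Big(\frac1p\sum_jh_jx_{i_j}\Big)\Big|,\qquad h\in\mathbb F_p^r\setminus\{0\}.\tag{10}$$
The weights do not depend on $a$ or $b$, and add up to at most $(CR\log p)^w\le n^{2w}$.

In Example 2, the quantity (10) vanishes unless $\sum_jh_ja^{i_j}=0$. This equation has at most $2n$ roots $a$. Add the weighted sums over the at most $n^{2w}$ choices of positions and letters. The average of the result over $a$ is at most $n^{6w}/p$. By Markov's inequality, it exceeds $n^{-w}/2$ for a fraction at most $2n^{7w}/p\le p^{-1/2}$ of the multipliers.

For the other two examples we use Weil's bounds [20, 21] in the following forms.

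- For a nonconstant sum of at most $w$ simple fractions with distinct poles, the sum of a nontrivial additive character over the points other than the poles is at most $2w\sqrt p$ in absolute value.
- For a nonempty product of at most $w$ distinct monic linear factors, the complete sum of the Legendre symbol is at most $w\sqrt p$ in absolute value.

In Example 3, the quantity (10) is therefore at most $3w/\sqrt p$. In Example 4, expanding $\prod_j\big(1\pm\big(\frac{x+i_j}p\big)\big)$ gives a relative error of at most $2^{w+1}w/\sqrt p$, including the contribution of the zero arguments. Since $\sqrt p\ge n^{10w}$, condition (1) holds in both cases.

Now substitute $k/(40\log_2n)\le w\le k$ into Theorem 1 and Corollary 1. This proves Corollary 2.

Under the conditions of Corollary 3, for large $p$ we have $w\ge c(\log p)^{14/15}\ge\log^{13}n$. Moreover, $w^{-1/4}\log^3n\,\sqrt{\log w}\to0$. The first assertion thus follows from Theorem 2. For the second, take $z=n/2$, apply Stirling's formula, and discard the $n$ windows that contain zero. Corollary 3 is proved.
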